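\documentclass[sigconf,nonacm=true]{acmart}
\setcopyright{none}
\usepackage{enumitem}
\setlist{nosep,leftmargin=1.3em}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\True}{\mathsf{True}}
\newcommand{\False}{\mathsf{False}}
\newcommand{\japp}{\mathsf{app}}
\newcommand{\jsum}{\mathsf{sum}}
\newcommand{\jinst}{\mathsf{inst}}
\newcommand{\jver}{\mathsf{ver}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Evid}{\mathcal{E}}
\newcommand{\Rules}{\mathsf{Rules}}
\newcommand{\Prem}{\mathsf{Prem}}
\newcommand{\Acy}{\mathsf{Acy}}
\newcommand{\Horn}{\mathsf{Horn}}
\newcommand{\Miss}{\mathsf{Miss}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\quo}[1]{\ulcorner #1 \urcorner}

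\begin{document}

\title{Faithful Justification under Retraction: A Square-Root Law for Pooled Evidence over Horn Premises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Will's Eigenius store decides whether a claim survives a retraction by inspecting a stored justification term. A positive answer is always right. A negative answer is right only if the term anticipated the derivations that remain. We ask how large a term must be for both answers to be right under every set of retractions. Size is the number of tree nodes, and any kernel theorem may be used as a single verified leaf.

First, for arbitrary premises, we show that the least size is polynomially related to a size--depth measure of monotone circuits. Second, we determine it for Horn premises with at most two hypotheses, over a consistent environment. For $n$ acyclic premises the worst case is $2^{\Theta(\sqrt n)}$. If only derivations from at most $\ell$ premises must be recorded, the exponent is $\Theta(\log n+\sqrt{\ell\log(2n/\ell)})$ for every $\ell\le n$. The same bound holds for cyclic premises when $\ell\le n^{1-\varepsilon}$; at $\ell=n$ a factor $\sqrt{\log n}$ in the exponent remains open. The lower bound comes from a new trade-off for monotone circuits with unbounded disjunctions and binary conjunctions: some functions with monotone circuits of size $O(hW)$ need size $2^{\Omega(W)}/h$ at depth $h$. Lower bounds on monotone depth alone cannot give the exponent $\sqrt n$.
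\end{abstract}

\maketitle

\section{Introduction \& Motivation}
\label{sec:intro}

In the Eigenius system of Will~\cite{will}, a scientific claim $P$ is stored together with a \emph{justification term} $j$, in the tradition of Artemov~\cite{artemov}. The leaves of $j$ are observations, declared bridges and checked kernel theorems. Its inner nodes apply implications, instantiate quantifiers and pool evidence. The \emph{support} $\supp(j,P)$ lists the sets of leaves from which $j$ obtains $P$. When premises are withdrawn, the store reports that $P$ survives if one of these sets is intact. Such queries take time polynomial in the tree size of $j$~\cite[Theorem~4.4]{will}.

That bound takes the term as given. We ask what it costs to have a term whose answers are correct.

\subsection{Sound vs.\ Faithful Justifications}

The retraction test is sound, because an intact set of leaves yields a proof of $P$. It need not be complete, because the remaining premises may prove $P$ in a way that $j$ does not record. We call $j$ \emph{faithful} if this never happens.

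Listing all minimal sets of premises gives a faithful term, typically of exponential size. Two features of Eigenius suggest that one can do better.
\begin{enumerate}
\item \textbf{Pooling.} Terms are not indexed by their conclusions. One subterm can justify many propositions, and one application node then performs many inferences.
\item \textbf{Verified leaves.} Any theorem of an impredicative dependent type theory can be inserted as a leaf, and it adds nothing retractable to the support.
\end{enumerate}
For acyclic Horn premises, we show that these features reduce the exponent from $n$ to $\sqrt n$, and no further.

\subsection{Motivating Example: An Unrecorded Derivation}

Will's running example has two screens $w_1:A_1$ and $w_2:A_2$, and two bridges $b_1:A_1\to\Phi$ and $b_2:A_2\to\Phi$. The stored term is
\[
 \jsum(\japp(b_1,w_1),\ \japp(b_2,w_2)).
\]
Suppose, hypothetically, that the store also holds a calibration $c:A_1\to A_2$. If $b_1$ and $w_2$ are both retracted, the term reports that $\Phi$ is lost, although $b_2\,(c\,w_1)$ still proves it.

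Pooling repairs the term without naming that derivation. Let $u$ be the sum of all five leaves. Then $\japp(u,\jsum(u,\japp(u,u)))$ is faithful. This construction generalizes, but each further round of inference copies the previous term, so its size is exponential in the number of rounds.

\subsection{Contributions \& Road Map}

Table~\ref{tab:results} summarizes the main result, Theorem~\ref{thm:master}. Throughout, $n\ge2$, $1\le\ell\le n$, and logarithms are binary.
\begin{itemize}
\item \textbf{Circuit Characterization (\S\ref{sec:dossiers}).} For any premises, small faithful terms correspond to monotone circuits of small size and logarithmic conjunction depth.
\item \textbf{Pooled Upper Bound (\S\ref{sec:upper}).} For Horn premises, verified lemmas let a term perform a whole block of inferences each time it doubles in size. The block idea comes from the work of Williams~\cite{williams} and Shalunov~\cite{shalunov} on square-root space.
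\item \textbf{Size--Depth Trade-off (\S\ref{sec:lower}).} Our main technical contribution is a lower bound that matches this construction up to a constant factor in the exponent for acyclic premises. Earlier lifting theorems~\cite{simple} lose a factor $\log^2 n$, and any argument through monotone depth alone loses at least $\sqrt{\log n}$.
\item \textbf{The Law \& Its Boundaries (\S\ref{sec:law}).} We combine the bounds, and explain what changes if subterms are shared or pooling is forbidden. Section~\ref{sec:related} discusses earlier work.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Worst-case tree size of a term recording all derivations from at most $\ell$ of $n$ Horn premises ($\varepsilon>0$ fixed).}
\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Premises} & \textbf{Range} & \textbf{Logarithm of size}\\
\midrule
Acyclic & $\ell=n$ & $\Theta(\sqrt n)$\\
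Acyclic & all $\ell$ & $\Theta(\log n+\sqrt{\ell\log(2n/\ell)})$\\
Cycles allowed & $\ell\le n^{1-\varepsilon}$ & $\Theta(\log n+\sqrt{\ell\log n})$\\
Cycles allowed & $\ell=n$ & $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Dossiers \& Monotone Circuits}
\label{sec:dossiers}

\subsection{Terms \& Supports}

We recall the definitions of~\cite[\S4.2]{will}. Fix a kernel environment $\Sigma$ that declares $\True$, $\False$, conjunction and disjunction. Propositions are closed terms of type $\Prop$, identified up to conversion $\equiv$. Each admitted leaf $\lambda$ has a proposition $P_\lambda$. A leaf is \emph{verified} if it comes with a closed proof of $P_\lambda$ in $\Sigma$; we write $\jver(Q)$ for a verified leaf with proposition $Q$. Terms are
\[
 j ::= \lambda \mid \japp(u,v) \mid \jsum(u,v) \mid \jinst(u,\quo a).
\]
We omit the two constructors that~\cite{will} lists as optional. The \emph{size} $|j|$ is the number of nodes of this tree. Quoted arguments, and the statements and proofs behind leaves, are not counted.

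The support $\supp(\lambda,Q)$ is $\{\{\lambda\}\}$ if $P_\lambda\equiv Q$ and is empty otherwise. For the other constructors,
\begin{align*}
 \supp(\japp(u,v),Q)&=\textstyle\bigcup_A\{\alpha\cup\beta\mid \alpha\in\supp(u,A\to Q),\\
 &\hspace{7.2em}\beta\in\supp(v,A)\},\\
 \supp(\jsum(u,v),Q)&=\supp(u,Q)\cup\supp(v,Q),\\
 \supp(\jinst(u,\quo a),Q)&=\textstyle\bigcup\{\supp(u,\Pi x{:}T.\,B)\mid\\
 &\hspace{4em}\Sigma\vdash a:T,\ B[a/x]\equiv Q\}.
\end{align*}
The \emph{evidence set} is $\Evid(j)=\{Q\mid\supp(j,Q)\ne\emptyset\}$. Since $\Pi$ is injective under conversion, an $\japp$ or $\jinst$ node has at most as many propositions as its first argument. Hence~\cite[Theorem~4.3]{will}
\begin{equation}\label{eq:evid}
 |\Evid(j)|\le|j|.
\end{equation}

\subsection{Stores, Faithfulness \& Horn Premises}

\begin{definition}[Stores and faithful dossiers]
A \emph{store} is a finite set $L$ of retractable leaves, its \emph{premises}, together with a goal $P$. For $R\subseteq L$, we write $R\vdash P$ if the kernel proves $P$ over $\Sigma$ from the hypotheses $P_\lambda$, $\lambda\in R$.

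A \emph{dossier} is a term each of whose leaves is a premise or is verified. Any theorem over $\Sigma$ may be admitted as a verified leaf. A dossier $j$ \emph{justifies $Q$ from $R$} if some $\alpha\in\supp(j,Q)$ has $\alpha\cap L\subseteq R$. It \emph{accepts} $R$ if it justifies $P$ from $R$. It is \emph{$\ell$-faithful} if it accepts every $R$ with $|R|\le\ell$ and $R\vdash P$, and \emph{faithful} if it is $|L|$-faithful.
\end{definition}

Here $R$ is the set of premises left after some retractions. Acceptance is monotone in $R$, so an $\ell$-faithful dossier reports survival whenever some derivation from at most $\ell$ premises is intact.

\paragraph{Horn stores.}
Let $\Sigma_0$ be an environment in which $\False$ has no closed proof. For instance, it may consist of the four connectives and the proof-irrelevance axiom~\cite[Theorem~5.3]{will}. A \emph{Horn store} lives over an extension $\Sigma$ of $\Sigma_0$ by fresh constants of type $\Prop$, called \emph{atoms}. Its goal is an atom, and each premise has the form
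\[
 C,\qquad A\to C,\qquad\text{or}\qquad A\to B\to C
\]
with atoms $A,B,C$. The store is \emph{acyclic} if the atoms can be linearly ordered so that the hypotheses of each premise precede its conclusion.

Let $\Horn(n,\ell)$ be the maximum, over Horn stores with at most $n$ premises, of the least size of an $\ell$-faithful dossier. Define $\Acy(n,\ell)$ likewise for acyclic stores, so that $\Acy(n,\ell)\le\Horn(n,\ell)$.

\begin{lemma}[Soundness and forward chaining]\label{lem:sound}
\leavevmode
\begin{enumerate}
\item If a dossier accepts $R$, then $R\vdash P$.
\item In a Horn store, if a truth valuation of the atoms satisfies all premises in $R$ and falsifies $P$, then $R\nvdash P$.
\item In a Horn store, $R\vdash P$ iff forward chaining from $R$ derives $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1)~By induction on $j$, each $\alpha\in\supp(j,Q)$ gives a proof of $Q$ from $\alpha\cap L$. (2)~Substitute $\True$ or $\False$ for each atom according to the valuation. The premises in $R$ become provable, so a proof of $P$ would become a closed proof of $\False$ in $\Sigma_0$. (3)~Forward chaining produces a proof. If it fails to derive $P$, apply~(2) to the valuation making exactly the derived atoms true.
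\end{proof}

\subsection{The Circuit Characterization}

An \emph{$(S,t)$-circuit} over $L$ has at most $S$ gates. Each gate is an input ``$\lambda\in R$'', a constant, or a disjunction
\[
 g=\textstyle\bigvee_k\,(g_k\wedge g_k')
\]
of any number of binary conjunctions of earlier gates. Inputs and constants have depth $0$. The depth of any other gate is one more than the largest depth of the gates it uses, and all depths are at most $t$. A gate \emph{accepts} $R$ if it evaluates to $1$ on $R$, and \emph{rejects} $R$ otherwise. The circuit is \emph{$\ell$-faithful} if its output accepts only sets that prove $P$, and accepts all such sets with at most $\ell$ elements.

\begin{theorem}[Dossiers and circuits]\label{thm:circuit}
For any store:
\begin{enumerate}
\item An $\ell$-faithful dossier of size $s$ yields an $\ell$-faithful $(S,t)$-circuit with $S=O(s^5)$ and $t=O(\log 2s)$.
\item An $\ell$-faithful $(S,t)$-circuit yields an $\ell$-faithful dossier of size $O(2^tS^3)$.
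\end{enumerate}
Thus the least size of an $\ell$-faithful dossier is polynomially related to the least value of $S\,2^t$.
\end{theorem}
\begin{proof}
(1)~Add a dangling edge above the root of $j$. Label the edge above each subterm $u$ by an element of $\Evid(u)$ or by $*$, meaning ``unused''. By~\eqref{eq:evid}, each edge has at most $s+1$ possible labels. A node is \emph{satisfied} if all its edges carry $*$, or if its upper edge carries a proposition $Q$ and one of the following holds:
\begin{itemize}
\item it is a verified leaf or a leaf in $R$;
\item it is an $\japp$ node whose lower edges carry $A\to Q$ and $A$;
\item it is a $\jsum$ node with $Q$ on one lower edge and $*$ on the other;
\item it is $\jinst(u,\quo a)$, and its lower edge carries $\Pi x{:}T.\,B$ with $\Sigma\vdash a:T$ and $B[a/x]\equiv Q$.
\end{itemize}
By the definition of support, $j$ accepts $R$ iff some labeling satisfies all nodes and puts $P$ on the dangling edge.

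Let $C$ be a connected set of nodes, and let $\beta$ label its \emph{boundary}, the edges with exactly one end in $C$. Let $[C,\beta]$ be the Boolean function of $R$ stating that $\beta$ extends to a labeling that satisfies all nodes of $C$. For a single node, this is a constant or an input. If cutting an inner edge divides $C$ into $C_1$ and $C_2$, then
\[
 [C,\beta]=\textstyle\bigvee_q\,\bigl([C_1,\beta_1^q]\wedge[C_2,\beta_2^q]\bigr),
\]
where $\beta_i^q$ agrees with $\beta$ and gives the label $q$ to the cut edge.

Cut the tree recursively into single nodes. If $C$ has at most three boundary edges, choose a cut leaving at most $3|C|/4$ nodes on each side. One exists because all degrees are at most three. If $C$ has four boundary edges, choose a cut separating them two from two. One exists for the same reason: otherwise, orient each inner edge toward the side with at least three of them, and observe that a node without outgoing edges would account for at most three in total.

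Every part then has at most four boundary edges, and at least one of any two successive cuts is balanced. There are fewer than $2s$ parts, each with at most $(s+1)^4$ gates, and the depth is $O(\log2s)$. The circuit accepts the same sets as $j$, so it is $\ell$-faithful by Lemma~\ref{lem:sound}(1).

(2)~Read each gate $g$ as a proposition $\Phi_g$, replacing the input $\lambda$ by $P_\lambda$. Let $\Rules$ be the sum of the verified leaves $\Phi_{g_k}\to\Phi_{g'_k}\to\Phi_g$, one for each conjunction in the circuit, and $\Phi_g\to\Phi_g\to\Phi_g$, one for each gate. Let $j_0$ be the sum of $\jver(\True)$ and the premises that occur as inputs, and put
\[
 j_{i+1}=\japp(\japp(\Rules,j_i),j_i).
\]
By induction, $j_i$ justifies $\Phi_g$ from $R$ whenever $g$ has depth at most $i$ and accepts $R$.

Let $o$ be the output gate. By distributivity, $\Phi_o$ implies the disjunction, over accepted sets $R$, of $\bigwedge_{\lambda\in R}P_\lambda$. Each disjunct implies $P$, so $\Phi_o\to P$ is a theorem. The dossier $\japp(\jver(\Phi_o\to P),j_t)$ is $\ell$-faithful and has size $O(2^tS^3)$.
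\end{proof}

\section{Pooling \& the Upper Bound}
\label{sec:upper}

Fix a Horn store with at most $n$ premises and a nonempty family $\cB$ of \emph{blocks}, each a nonempty set of at most $b$ premises. Given a sequence $B_1,\dots,B_t$ of blocks, put $D_0=\emptyset$, and let $D_i$ be the closure of $D_{i-1}$ under the premises in $B_i$. We say that $\cB$ \emph{covers in $t$ steps} if every $R$ with $|R|\le\ell$ and $R\vdash P$ contains blocks $B_1,\dots,B_t$ with $P\in D_t$. Blocks may repeat, so shorter sequences suffice.

\begin{lemma}[One doubling per block]\label{lem:blocks}
If $\cB$ covers in $t$ steps, there is an $\ell$-faithful dossier of size $O\bigl(2^t(64^b|\cB|^4+bn)\bigr)$.
\end{lemma}
\begin{proof}
Call a set of atoms \emph{small} if it equals $\{P\}$ or is contained in the set of hypotheses of one block. Subsets of small sets are small, and there are at most $2\cdot4^b|\cB|$ small sets. Write $\bigwedge X$ for the conjunction of $X$ in a fixed order, with $\bigwedge\emptyset=\True$ and $\bigwedge\{A\}=A$.

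List each block as $\lambda_1,\dots,\lambda_b$, with repetitions if necessary. Whenever $X,Y,Z$ are small and the block derives all of $Z$ from $X\cup Y$, the proposition
\[
 \textstyle\bigwedge X\to\bigwedge Y\to P_{\lambda_1}\to\cdots\to P_{\lambda_b}\to\bigwedge Z
\]
is a theorem. Let $\Rules$ be the sum of these $O(64^b|\cB|^4)$ verified leaves, and let $\Prem$ be the sum of all premises. Put $j_0=\jver(\True)$. Obtain $j_i$ by applying $\Rules$ successively to $j_{i-1}$, to $j_{i-1}$ again, and to $b$ copies of $\Prem$. Then
\[
 |j_i|\le2|j_{i-1}|+O(64^b|\cB|^4+bn),
\]
which gives the stated size for $j_t$.

Let $B_1,\dots,B_t\subseteq R$. We claim that $j_i$ justifies $\bigwedge Z$ from $R$ for every small $Z\subseteq D_i$. This is clear for $i=0$. For $i>0$, let $X=Z\cap D_{i-1}$, and let $Y$ consist of the hypotheses of $B_i$ that lie in $D_{i-1}$. Both are small subsets of $D_{i-1}$, and $B_i$ derives $Z$ from $X\cup Y$. The corresponding rule and the induction hypothesis prove the claim. Taking $Z=\{P\}$ shows that $j_t$ is $\ell$-faithful.
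\end{proof}

\begin{theorem}[Square-root upper bounds]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item $\log\Horn(n,\ell)=O(\log n+\sqrt{\ell\log n})$.
\item $\log\Acy(n,\ell)=O(\log n+\sqrt{\ell\log(2n/\ell)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1)~Let $\cB$ contain all nonempty sets of at most $b$ premises, so $|\cB|\le n^b$. By Lemma~\ref{lem:sound}(3), a set $R\vdash P$ derives $P$ by firing its premises in some order, each at most once. Cutting that order into blocks shows that $\cB$ covers in $\lceil\ell/b\rceil$ steps. Lemma~\ref{lem:blocks} gives the exponent $O(\ell/b+b\log n)$. Take $b=\lceil\sqrt{\ell/\log n}\,\rceil$.

(2)~Sort the premises by their conclusions. One pass in this order derives every derivable atom. Cut the sorted list into at most $\lceil\ell/b\rceil$ consecutive windows of length at most $w=\lceil bn/\ell\rceil$. Let $\cB$ consist of the nonempty sets of at most $b$ premises from a single window. Since $b\le w\le2bn/\ell$,
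\[
 |\cB|\le n\,(\mathrm ew/b)^b\le n\,(2\mathrm en/\ell)^b.
\]
Cut the part of $R$ in each window into consecutive blocks, all but the last of size $b$. This uses at most $2\lceil\ell/b\rceil$ blocks in total. With $\Lambda=\log(2n/\ell)$, Lemma~\ref{lem:blocks} gives the exponent $O(\ell/b+b\Lambda+\log n)$. Take $b=\lceil\sqrt{\ell/\Lambda}\,\rceil$.
\end{proof}

The verified leaves used here are propositional tautologies with $O(b)$ occurrences of atoms and proofs of size polynomial in $b$. Counting their statements and proofs would therefore not change Theorem~\ref{thm:upper}.

\section{Layered Stores \& the Lower Bound}
\label{sec:lower}

Our hard store has $h+1$ layers of $W$ nodes, and each node has many interchangeable atoms. A derivation selects one atom per node. Suppose a valuation falsifies exactly one selected atom in some layer. We show that for most positions of that atom, a shallow gate accepting the derivation also accepts the premises true under the valuation.

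The proof moves the false atom down one layer for each level of the circuit. A binary conjunction can double the number of positions at which this fails. An expander between consecutive layers reduces that number again.

\subsection{Expansion \& Unique Intersections}

Fix integers $W\ge8$ and $r\ge100$, and write $[W]=\{1,\dots,W\}$.

\begin{lemma}[Expansion]\label{lem:expand}
There are nonempty sets $N(e)\subseteq[W]$, $e\in[W]$, of size at most $17$ with the following property. For every $Z\subseteq[W]$ with $|Z|\le W/2$, fewer than $W/8$ elements $e$ have $N(e)\subseteq Z$.
\end{lemma}
\begin{proof}
Form each $N(e)$ from $17$ independent uniform samples. Given $Z$ and a set $E$ with $|E|\ge W/8$, the probability that $N(e)\subseteq Z$ for all $e\in E$ is at most $2^{-17W/8}$. There are at most $4^W$ pairs $(Z,E)$, and $4^W2^{-17W/8}<1$.
\end{proof}

The next lemma is due to Kaibel and Weltge. We include its short proof.

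\begin{lemma}[Unique disjointness~\cite{kw}]\label{lem:kw}
Let $\cA,\cA'$ be families of subsets of a $k$-element set such that $|a\cap a'|\ne1$ for all $a\in\cA$ and $a'\in\cA'$. Then at most $2^k$ pairs in $\cA\times\cA'$ are disjoint.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Otherwise fix an element $p$, and consider
\begin{align*}
 M_1&=\{a\setminus\{p\}\mid a\in\cA\}\times\{a'\in\cA'\mid p\notin a'\},\\
 M_2&=\{a\in\cA\mid p\notin a\}\times\{a'\setminus\{p\}\mid a'\in\cA'\}.
\end{align*}
Both satisfy the hypothesis on $k-1$ elements. A disjoint pair $(c,c')$ avoiding $p$ has three disjoint extensions: itself, $(c\cup\{p\},c')$ and $(c,c'\cup\{p\})$. The last two cannot both lie in $\cA\times\cA'$, because $c\cup\{p\}$ and $c'\cup\{p\}$ share exactly one element. If one extension lies in $\cA\times\cA'$, then $(c,c')$ lies in $M_1$ or $M_2$. If two do, then $(c,c')$ is one of them, and it lies in both $M_1$ and $M_2$. The induction hypothesis bounds the total by $2\cdot2^{k-1}$.
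\end{proof}

A \emph{profile} is a map $\xi$ from $[W]$ to subsets of $[r]$. Profiles $\xi$ and $\zeta$ \emph{meet at} $e$ if $\xi(e)\cap\zeta(e)\ne\emptyset$, and are \emph{disjoint} if they meet nowhere. Let $\mu$ be the uniform distribution on the $3^{rW}$ ordered pairs of disjoint profiles. For a family $\cF$ of profiles, put
\[
 \Miss(\cF,\zeta)=\{e\mid\text{no }\xi\in\cF\text{ meets }\zeta\text{ at }e\text{ and nowhere else}\}.
\]

\begin{lemma}[Planting one intersection]\label{lem:plant}
For every fixed family $\cF$,
\[
 \Pr_{(\xi,\zeta)\sim\mu}\bigl[\xi\in\cF\text{ and }|\Miss(\cF,\zeta)|\ge W/4\bigr]\le2^W(2/3)^{rW/4}.
\]
\end{lemma}
\begin{proof}
Fix $E\subseteq[W]$ with $|E|\ge W/4$, and condition on the values of $\xi$ and $\zeta$ outside $E$. Their values on $E$ form a uniformly random pair of disjoint subsets of $E\times[r]$. Let $\cA$ contain the completions of $\xi$ that belong to $\cF$. Let $\cA'$ contain the completions of $\zeta$ with $E\subseteq\Miss(\cF,\zeta)$.

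If members of $\cA$ and $\cA'$ shared exactly one element, the completed profiles would meet at one $e\in E$ and nowhere else. This contradicts the definition of $\cA'$. By Lemma~\ref{lem:kw}, the conditional probability of $\cA\times\cA'$ is at most $(2/3)^{r|E|}$. Sum over the choices of $E$.
\end{proof}

\subsection{The Layered Store}

Fix $h\ge1$ and sets $N(e)$ as in Lemma~\ref{lem:expand}. \emph{Layer} $i$, for $0\le i\le h$, consists of atoms $A(i,e,a)$ with $e\in[W]$ and $a\subseteq[r]$. Above layer $h$ are atoms $T_1,\dots,T_W$ and the goal $P$. The \emph{clauses} are all instances of
\begin{align*}
 &A(0,e,a),\\
 &\textstyle\bigwedge_{e'\in N(e)}A(i-1,e',a_{e'})\to A(i,e,a)\qquad(1\le i\le h),\\
 &A(h,e,a)\to T_e,\\
 &T_1\wedge\cdots\wedge T_W\to P.
\end{align*}
To obtain a Horn store, replace each clause with $k>2$ hypotheses by a chain of $k-1$ premises with two hypotheses each, using private intermediate atoms. The store is acyclic and has at most $20hW2^{18r}$ premises.

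We identify a set of clauses with the union of their chains, which derives the same original atoms. Identifying the inputs within each chain turns an $(S,t)$-circuit over premises into one over clauses. From now on we work with clauses.

Two kinds of clause sets matter.
\begin{itemize}
\item A \emph{selection} is a sequence $x=(x_0,\dots,x_h)$ of profiles. It selects the atoms $A(i,e,x_i(e))$. Let $R_x$ be the set of clauses in which every layer atom is selected. Then $R_x\vdash P$, and $R_x$ comprises at most $20hW$ premises.
\item For a truth valuation $y$ of the atoms, let $R^y$ be the set of clauses true under $y$. If $y$ falsifies $P$, then $R^y\nvdash P$. This follows from Lemma~\ref{lem:sound}(3), since forward chaining from $R^y$ derives only true atoms.
\end{itemize}

\subsection{The Size--Depth Trade-off}

\begin{theorem}[Trade-off]\label{thm:tradeoff}
Let $W\ge8$, $r\ge100$ and $h\ge1$. Every $20hW$-faithful $(S,t)$-circuit for the layered store with $t\le h$ has
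\[
 S\ge 2^{rW/8}/h.
\]
\end{theorem}
\begin{proof}
Fix such a circuit. Its output accepts every $R_x$ and rejects every $R^y$ for which $y$ falsifies $P$.

\emph{Critical valuations.}
For $0\le i\le h$, an \emph{$i$-configuration} is a pair $(x,z_{<i})$, where $x$ is a selection and $z_{<i}=(z_0,\dots,z_{i-1})$ is a sequence of profiles with $z_k$ disjoint from $x_k$ for all $k<i$. A valuation $y$ is \emph{$e$-critical} for this configuration if:
\begin{enumerate}[label=(C\arabic*),leftmargin=2.4em]
\item for $k<i$, an atom $A(k,e',a)$ is true iff $a\cap z_k(e')=\emptyset$;
\item $A(i,e,x_i(e))$ is the only false selected atom in layer $i$;
\item every clause of $R_x$ with conclusion above layer $i$ is true.
\end{enumerate}
For a gate $g$, define its set of \emph{unsafe positions} by
\[
 U_i(g;x,z_{<i})=\{e\mid g\text{ rejects }R^y\text{ for some $e$-critical }y\}.
\]
Call the configuration \emph{good} if $|U_i(g;x,z_{<i})|\le W/8$ for every gate $g$ of depth at most $i$ that accepts $R_x$. Put
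\[
 \delta=S\,4^W(2/3)^{rW/4}.
\]

\emph{Claim.}
Fix any $x_i,\dots,x_h$, and draw the pairs $(x_k,z_k)$ for $k<i$ independently from $\mu$. The resulting $i$-configuration fails to be good with probability at most $i\delta$.

\emph{Gates of depth zero.}
These never violate goodness, for any $i$. The constant $0$ does not accept $R_x$, and the constant $1$ rejects nothing. An input accepting $R_x$ is a clause of $R_x$. Under an $e$-critical valuation, all selected atoms below layer $i$ are true by~(C1). So by~(C2) and~(C3), the only clause of $R_x$ that can be false is the one concluding $A(i,e,x_i(e))$. An input therefore has at most one unsafe position, and $1\le W/8$. This proves the claim for $i=0$.

\emph{The families.}
Let $i\ge1$, and condition on the pairs $(x_k,z_k)$ for $k<i-1$. For a profile $\xi$, let $x^\xi$ be the selection with $\xi$ in layer $i-1$ and the fixed profiles in all other layers. Each $(x^\xi,z_{<i-1})$ is an $(i-1)$-configuration.

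Take a gate $g=\bigvee_k(g_k\wedge g'_k)$ of depth at most $i$, and a set $Z\subseteq[W]$ with $|Z|\le W/4$. Let $\cF(g,Z)$ consist of the profiles $\xi$ such that, for some $k$,
\begin{equation}\label{eq:family}
 U_{i-1}(g_k;x^\xi,z_{<i-1})\cup U_{i-1}(g'_k;x^\xi,z_{<i-1})\subseteq Z.
\end{equation}
There are at most $S\,2^W$ such families. None of them depends on the pair $(x_{i-1},z_{i-1})$, which has yet to be drawn. By Lemma~\ref{lem:plant}, except with probability $\delta$, the following holds for all $g$ and $Z$:
\begin{equation}\label{eq:plant}
 x_{i-1}\in\cF(g,Z)\ \Longrightarrow\ |\Miss(\cF(g,Z),z_{i-1})|<W/4.
\end{equation}

Now remove the conditioning. The induction hypothesis applies to each fixed value of $x_{i-1}$, and the lower layers are drawn independently of it. Hence $(x,z_{<i-1})$ is good except with probability $(i-1)\delta$. It remains to show that this goodness, together with~\eqref{eq:plant}, makes $(x,z_{<i})$ good.

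\emph{Moving the false atom.}
Let $g=\bigvee_k(g_k\wedge g'_k)$ have depth at most $i$ and accept $R_x$. Then for some $k$, both $g_k$ and $g_k'$ accept $R_x$. They have depth at most $i-1$, so their unsafe positions in $(x,z_{<i-1})$ together form a set $Z$ of size at most $W/4$. Thus $x_{i-1}\in\cF(g,Z)$. By~\eqref{eq:plant}, the set
\[
 Z^+=Z\cup\Miss(\cF(g,Z),z_{i-1})
\]
has size at most $W/2$. We show that every $e\in U_i(g;x,z_{<i})$ has $N(e)\subseteq Z^+$. Lemma~\ref{lem:expand} then gives the required bound $W/8$.

Suppose $e'\in N(e)\setminus Z^+$. Since $e'\notin\Miss(\cF(g,Z),z_{i-1})$, some $\xi\in\cF(g,Z)$ meets $z_{i-1}$ at $e'$ and nowhere else. Let $y$ be $e$-critical for $(x,z_{<i})$. Then $y$ is $e'$-critical for $(x^\xi,z_{<i-1})$:
\begin{itemize}
\item Condition~(C1) is inherited.
\item Condition~(C2) holds because $z_{i-1}$ determines $y$ on layer $i-1$, and $\xi$ meets $z_{i-1}$ only at $e'$.
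\item For~(C3), the clause of $R_{x^\xi}$ concluding $A(i,e,x_i(e))$ has the false hypothesis $A(i-1,e',\xi(e'))$. Its other clauses with conclusion in layer $i$ have true conclusions. Its clauses with conclusion above layer $i$ are those of $R_x$, and so are true.
\end{itemize}
Take an index $k$ witnessing~\eqref{eq:family} for $\xi$. Since $e'\notin Z$, both $g_k$ and $g'_k$ accept $R^y$, and hence so does $g$. As $y$ was arbitrary, $e$ is not unsafe. This proves the claim.

\emph{The output gate.}
Suppose $h\delta<1$. By the claim there is a good $h$-configuration $(x,z_{<h})$. The output gate has depth at most $h$ and accepts $R_x$, so some position $e$ is not unsafe for it. Define $y$ below layer $h$ by~(C1). Make $A(h,e,x_h(e))$, $T_e$ and $P$ false, and make all remaining atoms true. This valuation is $e$-critical, so the output accepts $R^y$. But $y$ falsifies $P$, a contradiction.

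Therefore $h\delta\ge1$, that is, $hS\ge\bigl((3/2)^{r/4}/4\bigr)^W$. For $r\ge100$ we have $(3/2)^{r/4}/4\ge2^{r/8}$, which completes the proof.
\end{proof}

\begin{remark}[Linear-size functions]\label{rem:linear}
For $r=100$ the store has $O(hW)$ premises. Forward chaining in topological order computes the function $R\mapsto[R\vdash P]$ by an ordinary monotone circuit of size $O(hW)$. Theorem~\ref{thm:tradeoff} says that every $(S,h)$-circuit for this function has $S\ge2^{\Omega(W)}/h$. We have not tried to optimize any constants.
\end{remark}

\section{The Square-Root Law \& Its Boundaries}
\label{sec:law}

\subsection{The Main Theorem}

\begin{theorem}[Square-root law]\label{thm:master}
Over any consistent environment $\Sigma_0$ declaring the four connectives, and for $n\ge2$ and $1\le\ell\le n$:
\begin{enumerate}
\item \emph{Acyclic stores:} with absolute implied constants,
\[
 \log\Acy(n,\ell)=\Theta\bigl(\log n+\sqrt{\ell\log(2n/\ell)}\bigr).
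\]
In particular, $\Acy(n,n)=2^{\Theta(\sqrt n)}$.
\item \emph{General Horn stores:} for fixed $\varepsilon>0$ and $\ell\le n^{1-\varepsilon}$,
\[
 \log\Horn(n,\ell)=\Theta\bigl(\log n+\sqrt{\ell\log n}\bigr).
\]
Moreover, $2^{\Omega(\sqrt n)}\le\Horn(n,n)\le2^{O(\sqrt{n\log n})}$.
\item \emph{Polynomial threshold:} for $\ell=\ell(n)$, each of $\Acy(n,\ell)$ and $\Horn(n,\ell)$ is polynomially bounded iff $\ell=O(\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1)~The upper bound is Theorem~\ref{thm:upper}(2). For the lower bound, first take $n$ distinct premises that all assert $P$. A $1$-faithful dossier accepts each singleton and does not accept $\emptyset$, so it contains all $n$ leaves. Hence $\Acy(n,\ell)\ge n$.

Next put $\Lambda=\log(2n/\ell)\ge1$ and $q=\ell/(20\cdot2^{1800})$, and choose
\[
 r=\max(100,\lfloor\Lambda/18\rfloor),\quad
 W=\lfloor\sqrt{q/r}\rfloor,\quad h=\lfloor\sqrt{qr}\rfloor.
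\]
Then $r=\Theta(\Lambda)$ and $hW\le q$. If $W<8$, then $\ell=O(\Lambda)$. In that case $\sqrt{\ell\Lambda}=O(\log n)$, and the previous bound suffices.

Otherwise $800\le rW\le h\le2rW$ and $rW=\Theta(\sqrt{\ell\Lambda})$. The layered store has at most
\[
 20q\,2^{18r}\le\ell\,2^{-1800}\max(2^{1800},2n/\ell)\le n
\]
premises, and $20hW\le\ell$. By Theorem~\ref{thm:tradeoff}, every $\ell$-faithful $(S,t)$-circuit for it satisfies
\[
 S\,2^t\ge\min(2^h,\ 2^{rW/8}/h)\ge2^{rW/16}.
\]
By Theorem~\ref{thm:circuit}(1), an $\ell$-faithful dossier of size $s$ gives such a circuit with $S\,2^t\le(2s)^{O(1)}$. Thus $\log2s=\Omega(\sqrt{\ell\Lambda})$. Combining this with $\Acy(n,\ell)\ge n$ proves~(1).

(2)~Use Theorem~\ref{thm:upper}(1), part~(1), and $\Acy\le\Horn$. For $\ell\le n^{1-\varepsilon}$ we have $\Lambda\ge\varepsilon\log n$.

(3)~If $\ell=O(\log n)$, Theorem~\ref{thm:upper}(1) gives polynomial size. Conversely, polynomial size and~(1) give $\ell\Lambda=O(\log^2n)$. This forces $\ell\le\sqrt n$ for large $n$. Then $\Lambda\ge\frac12\log n$, and so $\ell=O(\log n)$.
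\end{proof}

\subsection{Sharing, Indexing \& Cycles}
\label{sec:bounds}

\paragraph{Sharing removes the cost.}
Our lower bound concerns tree size, the parameter in the query bounds of~\cite{will}. For any Horn store, let $j_0$ be the sum of all premises and put $j_{i+1}=\jsum(j_i,\japp(j_i,j_i))$. Two iterations fire any enabled premise, so $j_{2n}$ is faithful. It has $O(n)$ distinct subterms, each with at most $3n$ propositions in its evidence set. A store that keeps terms as directed acyclic graphs, and memoizes its queries, can therefore be faithful at polynomial cost. Theorem~\ref{thm:master} shows that no choice of verified lemmas can substitute for this sharing.

\paragraph{Indexing costs a near-linear exponent.}
Suppose each subterm may justify at most one proposition, as in a Church-style calculus. A dossier is then a monotone formula of the same size, with $\japp$ read as conjunction and $\jsum$ as disjunction. Known results apply to this case.

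Take a graph with $N$ nodes, indegree two and pebbling price $\Omega(N/\log N)$~\cite{ptc}. Give each node $\Theta(\log N)$ interchangeable atoms, and include every corresponding instance of its Horn clause. This is an acyclic store with $n=O(N\log^3N)$ premises. The lifting theorem of de Rezende et al.~\cite[Theorem~1.1 and Lemma~1.4]{simple}, applied with the index gadget, gives monotone depth $\Omega(N/\log N)$ through the Karchmer--Wigderson game~\cite{kwgame}. Monotone formulas can be balanced, so an indexed faithful dossier for this store has size $2^{\Omega(n/\log^4n)}$. With pooling, size $2^{O(\sqrt n)}$ suffices.

\paragraph{The remaining case.}
We have not determined the order of $\log\Horn(n,n)$. Our cyclic construction spends $\log n$ bits on naming each premise in a block, because no order of firing is known in advance. Our hard stores are acyclic and cannot show that this expense is necessary.

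\section{Related Work \& Conclusion}
\label{sec:related}

\paragraph{Justification logic and provenance.}
The terms, supports and retraction queries studied here are Will's~\cite{will}. They build on Artemov's Logic of Proofs~\cite{artemov} and on provenance semirings~\cite{gkt}. Buss and Kuznets~\cite{bk} prove hardness results for checking a given justification assertion, and Calautti et al.~\cite{calautti} study the complexity of recognizing why-provenance. Yang~\cite{yang} considers minimum-cost certificates for Horn reasoning under source failures. Closest in purpose are Deutch et al.~\cite{deutch} and Fan, Koutris and Roy~\cite{fan}, who compare formulas with circuits as representations of Datalog provenance. Pooled terms lie between these two representations.

\paragraph{Balancing and square-root simulations.}
Theorem~\ref{thm:circuit} adapts standard arguments about balancing and semi-unbounded circuits~\cite{vsbr,venk} to justification terms. Williams~\cite{williams} cuts a computation into blocks and unfolds them into a Tree Evaluation instance. Shalunov~\cite{shalunov} does this directly for circuits of size $n$, with words of $b$ bits and height $O(n/b)$. Lemma~\ref{lem:blocks} is a monotone form of that construction, in which conjunctions of atoms replace words. Theorem~\ref{thm:tradeoff} gives a corresponding monotone lower bound. It says nothing about non-monotone simulations.

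\paragraph{Monotone depth.}
Replacing each node of a pebbling graph by interchangeable atoms goes back to Raz and McKenzie~\cite{rm}. An $(S,t)$-circuit unfolds to fan-in-two depth $O(t\log S)$. Hence a monotone depth bound $D$ gives dossiers of size $2^{\Omega(\sqrt D)}$, and the instance of~\cite{simple} in \S\ref{sec:bounds} gives $2^{\Omega(\sqrt n/\log^2n)}$. This is the strongest bound for our problem that we could extract from earlier work. For acyclic stores, $D=O(n/\log n)$ by the depth reductions of Paterson and Valiant~\cite{pv} and Dymond and Tompa~\cite{dt}, which can be carried out monotonically. That route therefore stops at the exponent $\sqrt{n/\log n}$.

\paragraph{Lifting and disjointness.}
Garg et al.~\cite{ggks} lift resolution width to monotone circuit size, and G\"o\"os et al.~\cite{gmrs} use lifting to obtain supercritical size--depth trade-offs. Both use gadgets of polynomial size, which costs a polynomial factor in the number of premises. G\"o\"os and Pitassi~\cite{gp} obtain depth bounds with constant-size gadgets by reduction from unique disjointness. Lemma~\ref{lem:plant} is a corruption bound in the tradition of Razborov~\cite{razborov}, derived from the count of Kaibel and Weltge~\cite{kw}. The new step is the induction in Theorem~\ref{thm:tradeoff}. Each level of the circuit uses the randomness of one fresh layer, so the errors add across levels, and constant-size gadgets suffice.

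\paragraph{Conclusion.}
A retraction query can be trusted in both directions only if the stored term is faithful. For tree-shaped terms over Horn premises, polynomial size guarantees this in the worst case only for derivations of logarithmic length. Recording all derivations from $n$ acyclic premises takes $2^{\Theta(\sqrt n)}$ nodes in the worst case, however strong the consistent kernel behind the verified leaves may be.

\end{document}
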